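\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times,enumitem}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\setlist[itemize]{noitemsep,topsep=2pt}

\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\vep}{\varepsilon}
\newcommand{\naturals}{\mathbb{N}}
\newcommand{\Cd}{\operatorname{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{On Scale Invariance of Generation in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how generation in a separable metric space depends on the novelty parameters of the adversary and the generator. \citet{lrt26} proved that uniform and non-uniform generatability are independent of both parameters in doubling spaces, and asked which other geometric conditions give such stability. We give a necessary and sufficient condition for each parameter and for each of the three notions of generation, including generation in the limit. The classification holds at all scales in unbounded spaces, and at all sufficiently small scales in every space where the model is not vacuous. For uniform and non-uniform generation, the generator's parameter is irrelevant exactly when balls are totally bounded, and the adversary's exactly when they are uniformly so. We also characterize the spaces in which finite unions of uniformly generatable classes are generatable in the limit. Finally, in every unbounded connected space, including the real line, every downward closed set of parameter pairs is the exact region on which some class is generatable in the limit.
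\end{abstract}

\section{Introduction}

A generative model is expected to produce objects that are valid and that differ from its training data. \citet{km24} formalized these two demands as a game. An adversary lists an unknown language from a known collection, and a generator must, from some round on, name unseen members of that language. In contrast to identification in the limit \citep{gold67}, this task can be solved for every countable collection.

\citet{lrt26} moved the game to a metric space. There the adversary has to approximate the target only to within $\vep_a$, and an output is new only if it lies farther than $\vep_g$ from the data. Both thresholds are modeling choices, so one would like to know when they affect what can be generated. The stability theorems of that paper (Theorems 4.2 and 4.4) say that in a doubling space, uniform and non-uniform generatability depend neither on the thresholds nor on the choice among bi-Lipschitz equivalent metrics. Examples in $\ell^2$ show that some assumption is needed, and the search for conditions beyond doubling is posed as an open direction.

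Many natural spaces are covered by neither the theorems nor the examples. Hyperbolic space is not doubling, and neither is the set of strings under edit distance. For generation in the limit, even the real line was only partly understood. An example there shows dependence on $\vep_a$, but the known examples of dependence on $\vep_g$ are infinite-dimensional.

In this paper we replace the doubling assumption by \emph{exact} conditions, and we do the same for generation in the limit.

\subsection{Main Contributions}
\begin{itemize}
\item For each of the three notions of generation and each of the two parameters, we characterize the spaces in which the notion is independent of the parameter (Theorem~\ref{thm:main}). For uniform and non-uniform generation, neither parameter matters in hyperbolic space, while under edit distance $\vep_a$ matters and $\vep_g$ does not. The theorem also determines where finite unions of uniformly generatable classes are generatable in the limit.

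\item Given two metrics and two parameter pairs, we determine when uniform or non-uniform generatability transfers from one to the other, with the optimal constant for the closure dimension (Theorem~\ref{thm:compare}). This identifies the unbounded spaces in which these notions are invariant under equivalent metrics.

\item In every unbounded connected space, we show that monotonicity is the only constraint on the set of parameters at which a class is generatable in the limit (Theorem~\ref{thm:regions}). The earlier construction realized rectangles in $\ell^2$.

\item We show that the direct metric analogue of the finite-witness characterization of \citet{lhjg26} fails, already on the integers (Corollary~\ref{cor:witness}).
\end{itemize}

There are two main difficulties. First, the counterexamples must be built in an arbitrary space that violates a given condition, so orthogonality is not available. Second, generation in the limit is not governed by covering properties of closures. It depends on $\vep_g$ for a different reason: the generator can keep naming points close to the data, and the adversary can stop this only by disclosing information about the target.

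\subsection{Related Work}

\paragraph{Generation in Metric Spaces}
The closest work is \citet{lrt26}, whose model and closure-dimension characterizations we use. The sufficiency half of Theorem~\ref{thm:compare} refines their covering argument for doubling spaces. Our counterexample for finite unions adapts the diagonal argument of their Theorem 3.5, which treats the real line.

\paragraph{Generation in Countable Spaces}
\citet{lrt24} characterized uniform and non-uniform generation on countable domains. They also showed that finite unions of uniformly generatable classes are generatable in the limit, and that countable unions need not be. \citet{hkmv25} and \citet{bpz26} found two generatable classes whose union is not generatable. These known phenomena are building blocks for our constructions, and Lemmas~\ref{lem:race} and~\ref{lem:base} reprove them in the form we need. \citet{lhjg26} characterized generation in the limit on countable domains by finite witnesses, assuming that the whole target is enumerated.

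\paragraph{Other Related Work}
\citet{bpz26} and \citet{kw25} study adversaries that omit part of the target. In the metric model, the geometry dictates which omissions are allowed.

\section{Preliminaries}

\subsection{Example Space and Hypothesis Class}

The model is that of \citet{lrt26}. All metric spaces $(\Xcal,\rho)$ are separable, and $\naturals=\{1,2,\dots\}$. We identify a hypothesis with its support, so a class $\Hcal$ is a family of nonempty sets $L\subseteq\Xcal$. We write $x_{1:t}$ both for a finite sequence and for the set of its terms. Put
\[
\rho(y,A)=\inf_{x\in A}\rho(y,x),\qquad B(A,\vep)=\{y:\rho(y,A)\le\vep\},
\]
with $\rho(y,\emptyset)=\infty$. Balls are closed. The covering number $N(\vep;A,\rho)$ is the least number of balls of radius $\vep$, centered anywhere in $\Xcal$, that cover $A$. The set $A$ is \emph{totally bounded} if this number is finite for all $\vep>0$. It has a \emph{finite internal $\vep$-cover} if $A\subseteq B(F,\vep)$ for some finite $F\subseteq A$. It is \emph{$\vep$-separated} if its distinct points are more than $\vep$ apart.

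An \emph{$\vep$-presentation} of $L$ is a sequence $(x_i)_{i\ge1}$ in $L$, with repetitions allowed, such that $L\subseteq B(\{x_i:i\ge1\},\vep)$. We often use the fact that a point $x\in L$ with $\rho(x,L\setminus\{x\})>\vep$ occurs in every $\vep$-presentation of $L$.

\begin{definition}[$r$-Uniformly Unbounded Support]
A class $\Hcal$ is \emph{$r$-UUS} if $N(r;x_{1:t},\rho)\to\infty$ along every $r$-presentation of every $L\in\Hcal$.
\end{definition}

Our counterexamples need a little more room than the existence of such a class provides.

\begin{definition}[Spacious Space]
The space $\Xcal$ is \emph{$r$-spacious} if it contains an infinite $5r$-separated set.
\end{definition}

\begin{remark}\label{rem:spacious}
An unbounded space is $r$-spacious for every $r$. Any space that carries a nonempty $r$-UUS class is $(r/5)$-spacious, because a maximal $r$-separated subset of a hypothesis gives an $r$-presentation and so must be infinite. Some assumption of this kind is needed. The unit ball of $\ell^2$ carries no nonempty $1$-UUS class, so every invariance statement holds there vacuously for $r=1$.
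\end{remark}

\subsection{Generatability}

A generator is a map $\Gcal:\Xcal^\star\to\Xcal$. Given $\vep_g$, a point is \emph{novel} at round $t$ if it lies outside $B(x_{1:t},\vep_g)$. The generator \emph{succeeds} for $L$ at round $t$ if $\Gcal(x_{1:t})$ is novel and belongs to $L$.

\begin{definition}[Generatability]
Let $\Hcal$ be $r$-UUS and let $0<\vep_a,\vep_g\le r$. Then $\Hcal$ is
\begin{itemize}
\item \emph{$(\vep_a,\vep_g)$-generatable in the limit} if some generator succeeds at all but finitely many rounds of every $\vep_a$-presentation of every $L\in\Hcal$;
\item \emph{$(\vep_a,\vep_g)$-non-uniformly generatable} if there are a generator and thresholds $d_L\in\naturals$ such that, for every $L\in\Hcal$ and every sequence in $L$, the generator succeeds whenever $N(\vep_a;x_{1:t},\rho)\ge d_L$;
\item \emph{$(\vep_a,\vep_g)$-uniformly generatable} if, in addition, $d_L$ can be taken independent of $L$.
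\end{itemize}
\end{definition}

Along an $\vep_a$-presentation we have $N(\vep_a;x_{1:t},\rho)\ge N(r;x_{1:t},\rho)\to\infty$, so each notion in this list implies the preceding one. Generatability in the limit is preserved when either parameter decreases \citep[Theorem 4.6]{lrt26}.

If some hypothesis contains the finite sample $S$, the \emph{closure} of $S$ is $\langle S\rangle_\Hcal=\bigcap\{L\in\Hcal:S\subseteq L\}$. The \emph{closure dimension} $\Cd_{\vep_a,\vep_g}(\Hcal)$ is the supremum of $N(\vep_a;S,\rho)$ over those samples whose closure has a finite internal $\vep_g$-cover. It is $0$ if there are none.

\begin{theorem}[{\citealp[Theorems 3.1 and 3.3]{lrt26}}]\label{thm:lrt}
Let $\Hcal$ be $r$-UUS and let $0<\vep_a,\vep_g\le r$. Then $\Hcal$ is $(\vep_a,\vep_g)$-uniformly generatable if and only if $\Cd_{\vep_a,\vep_g}(\Hcal)<\infty$. It is $(\vep_a,\vep_g)$-non-uniformly generatable if and only if it is the union of classes $\Hcal_1\subseteq\Hcal_2\subseteq\cdots$ with $\Cd_{\vep_a,\vep_g}(\Hcal_n)<\infty$ for all $n$.
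\end{theorem}

\section{Characterizations of Scale Invariance}\label{sec:char}

We state the classification here and prove it in Appendix~\ref{app:char}. Fix $r>0$. A notion of generatability is \emph{independent of $\vep_g$} if, for every $r$-UUS class and every $\vep_a\in(0,r]$, it holds either for all $\vep_g\in(0,r]$ or for none. Independence of $\vep_a$ is defined symmetrically. Let
\[
D_r=\{x\in\Xcal:\rho(x,\Xcal\setminus\{x\})\le r\}.
\]

\begin{theorem}[Characterization of Scale Invariance]\label{thm:main}
Let $\Xcal$ be $r$-spacious.
\begin{itemize}
\item[(i)] Uniform (resp.\ non-uniform) generatability is independent of $\vep_g$ if and only if every ball of radius $r$ is totally bounded.
\item[(ii)] Uniform (resp.\ non-uniform) generatability is independent of $\vep_a$ if and only if
\[
\sup_{x\in\Xcal}N(\delta;B(x,r),\rho)<\infty\qquad\text{for every }\delta>0.
\]
In that case it is independent of both parameters.
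\item[(iii)] Generatability in the limit is independent of $\vep_g$ if and only if, for every $\delta>0$, only finitely many pairs $x,y\in\Xcal$ satisfy $\delta<\rho(x,y)\le r$.
\item[(iv)] Generatability in the limit is independent of $\vep_a$ if and only if $D_r=\emptyset$.
\item[(v)] The following holds if and only if $D_r$ is totally bounded: for all $\vep_a,\vep_g\in(0,r]$, every finite union of $(\vep_a,\vep_g)$-uniformly generatable $r$-UUS classes is $(\vep_a,\vep_g)$-generatable in the limit.
\end{itemize}
In each part, the geometric condition is sufficient even if $\Xcal$ is not $r$-spacious.
\end{theorem}

Table~\ref{tab} shows that the five conditions are distinct. Every doubling space satisfies (ii). So does hyperbolic space, whose balls of a given radius are compact and mutually isometric, and so does every connected graph of bounded degree. Under edit distance all balls are finite, but a string of length $n$ has at least $n$ neighbors. Hence (i) holds and (ii) fails.

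\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
Space & (i) & (ii) & (iii) & (iv) & (v)\\
\hline
Separable infinite-dimensional normed spaces & no & no & no & no & no\\
Binary strings with edit distance & yes & no & no & no & no\\
$\mathbb R^d$, $\mathbb Z^d$, hyperbolic space, the $3$-regular tree & yes & yes & no & no & no\\
$[0,1]\cup\{n^2:n\in\naturals\}$ & yes & yes & no & no & yes\\
$\{n^2,\ n^2+1/n:n\in\naturals\}$ & yes & yes & yes & no & no\\
$2\mathbb Z$ & yes & yes & yes & yes & yes\\
\hline
\end{tabular}
\caption{The conditions of Theorem~\ref{thm:main} for $r=1$.}\label{tab}
\end{table}

Parts (i) and (ii) come from a finer result, which compares two prescribed parameter pairs and also allows the metric to change. Primes refer to the second metric.

\begin{theorem}[Characterization of Transfer]\label{thm:compare}
Let $\rho,\rho'$ be separable metrics on $\Xcal$, and suppose that some infinite set is $5r$-separated for both. Let $\vep_a,\vep_g,\delta_a,\delta_g\in(0,r]$, and consider classes that are $r$-UUS for both metrics. The following are equivalent.
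\begin{itemize}
\item[(a)] Every class that is $(\vep_a,\vep_g)$-uniformly generatable for $\rho$ is $(\delta_a,\delta_g)$-uniformly generatable for $\rho'$.
\item[(b)] The same holds for non-uniform generatability.
\item[(c)] Both of the following conditions hold.
\begin{itemize}
\item[(A)] $M:=\sup\{N(\delta_a;F,\rho'):x\in\Xcal,\ F\subseteq B(x,\vep_a)\text{ finite}\}$ is finite.
\item[(G)] No ball $B'(x,\delta_g)$ has an infinite subset that contains $x$ and is $\vep_g$-separated for $\rho$.
\end{itemize}
\end{itemize}
Under (c), every class satisfies $\Cd'_{\delta_a,\delta_g}(\Hcal)\le M\,\Cd_{\vep_a,\vep_g}(\Hcal)$, and no smaller constant works.
\end{theorem}

We say that $\Xcal$ has \emph{bounded geometry} if the condition in Theorem~\ref{thm:main}(ii) holds for every $r>0$. This is the exact replacement for doubling in the metric-invariance theorem of \citet{lrt26}. Classes of unbounded sets are $r$-UUS for every $r$ by Lemma~\ref{lem:markers}, so all positive parameters are allowed for them.

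\begin{corollary}[Characterization of Metric Invariance]\label{cor:metric}
Let $\Xcal$ be unbounded, and consider classes of unbounded sets. The following are equivalent.
\begin{itemize}
\item[(a)] $\Xcal$ has bounded geometry.
\item[(b)] At every parameter pair, uniform (resp.\ non-uniform) generatability is unchanged when $\rho$ is replaced by a bi-Lipschitz equivalent metric.
\item[(c)] Uniform (resp.\ non-uniform) generatability is unchanged when the parameters are altered arbitrarily and $\rho$ is replaced by any metric $\rho'$ with $\phi\circ\rho\le\rho'\le\psi\circ\rho$, where $\phi,\psi$ are homeomorphisms of $[0,\infty)$.
\end{itemize}
\end{corollary}

\section{Properties of Generation in the Limit}\label{sec:limit}

We now locate the scales at which generatability in the limit can change. The theorems of this section are proved in Appendix~\ref{app:limit}.

All the constructions encode one family of sets of integers. Partition $\naturals$ into infinite sets $E_0,E_1,\dots$. A set $P\subseteq\naturals$ has \emph{type $0$} if $P\supseteq E_0$. It has \emph{type $k\ge1$} if it is the union of $E_k$ and a finite set. Let $\Pcal$ be the family of sets that have a type, and write $k(P)$ for the type, which is unique. The family $\Pcal$ cannot be generated from enumerations. It can be generated once one knows an upper bound on the type, or knows that the type is not $0$ (Lemma~\ref{lem:base}). We use the geometry to control whether this extra information reaches the generator.

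\subsection{Both Parameters Matter}

For the adversary's parameter, a single distance is enough to cause a change.

\begin{theorem}[Changing the Adversary's Parameter]\label{thm:adv}
Let $\Xcal$ be $r$-spacious and let $0<\vep_a<\delta_a\le r$.
\begin{itemize}
\item[(a)] Suppose that $\vep_a<\rho(w,A)\le\delta_a$ for some $w\in\Xcal$ and $A\subseteq\Xcal$. Then some $r$-UUS class is $(\vep_a,\vep_g)$-generatable in the limit for every $\vep_g\in(0,r]$, and $(\delta_a,\vep_g)$-generatable in the limit for no such $\vep_g$.
\item[(b)] Otherwise, for every $\vep_g\in(0,r]$, the same $r$-UUS classes are generatable in the limit at $(\vep_a,\vep_g)$ and at $(\delta_a,\vep_g)$.
\end{itemize}
\end{theorem}

For the generator's parameter, the obstruction is an infinite configuration.

\begin{definition}[Ladder]
An \emph{$(\vep,\delta)$-ladder} is a sequence of pairs $(p_n,q_n)_{n\ge1}$ in $\Xcal$ such that the $q_n$ are distinct, $\rho(p_n,q_n)\le\delta$ for all $n$, and $\rho(p_m,q_n)>\vep$ for all $m\le n$.
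\end{definition}

\begin{theorem}[Changing the Generator's Parameter]\label{thm:gen}
Let $\Xcal$ be $r$-spacious and let $0<\vep_g<\delta_g\le r$.
\begin{itemize}
\item[(a)] Suppose that $\Xcal$ contains an $(\vep_g,\delta_g)$-ladder. Then some $r$-UUS class is $(\vep_a,\vep_g)$-generatable in the limit for every $\vep_a\in(0,r]$, and $(\vep_a,\delta_g)$-generatable in the limit for no $\vep_a\in[\delta_g,r]$.
\item[(b)] Otherwise, for every $\vep_a\in(0,r]$, the same $r$-UUS classes are generatable in the limit at $(\vep_a,\vep_g)$ and at $(\vep_a,\delta_g)$.
\end{itemize}
\end{theorem}

The next example is the construction for part (a), specialized to the integers.

\begin{example}\label{eg:Z}
Let $z_n=10n$, $p_n=10n+4$ and $q_n=10n+5$. On $\mathbb Z$ or on $\mathbb R$, the class of all sets
\[
L_P=\{z_n,p_n:n\in P\}\cup\{q_n:n\in P,\ n\ge k(P)\},\qquad P\in\Pcal,
\]
is $(1,1/2)$-generatable in the limit but not $(1,1)$-generatable in the limit.
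\end{example}

When $\vep_g=1/2$, the generator plays $q_n$ for the largest index $n$ it has seen, which is eventually valid. To block this, the adversary must reveal some $q_m$. That discloses $k(P)\le m$, and the generator can then produce unseen points $z_n$. When $\vep_g=1$, revealing $p_n$ already blocks $q_n$, and the adversary discloses nothing.

\subsection{Monotonicity is the Only Constraint}

For a class $\Hcal$ of unbounded sets, let $\Lambda(\Hcal)\subseteq(0,\infty)^2$ be the set of pairs $(\vep_a,\vep_g)$ at which $\Hcal$ is generatable in the limit. This set is downward closed in the coordinatewise order. In unbounded connected spaces it is otherwise arbitrary, whatever the dimension.

\begin{theorem}[Characterization of Generation Regions]\label{thm:regions}
Let $\Xcal$ be connected and unbounded. A set $\Lambda\subseteq(0,\infty)^2$ equals $\Lambda(\Hcal)$ for some class $\Hcal$ of unbounded subsets of $\Xcal$ if and only if $\Lambda$ is downward closed.
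\end{theorem}

For instance, some class on $\mathbb R$ is generatable in the limit exactly when $\vep_a\vep_g<1$, and any prescribed subset of the curve $\vep_a\vep_g=1$ can be added to its region.

The proof builds, for each $(\alpha,\gamma)$, a class that fails exactly when $\vep_a\ge\alpha$ and $\vep_g\ge\gamma$. Example~\ref{eg:Z} does not suffice when $\alpha<\gamma$, since $p_n$ is then too far from $q_n$ to cover it. We give the adversary substitutes near $q_n$, each of which names a larger element of $P$. Showing a substitute early helps the generator, but the adversary can postpone each one until the element it names is already known.

\subsection{Finite Witnesses are Not Necessary}

\citet[Theorem 2.3]{lhjg26} prove the following for families of infinite subsets of a countable set, presented by full enumerations. A family is generatable in the limit if and only if each member $L$ can be assigned a finite set $T(L)\subseteq L$ such that, for every finite $S$, the members with $T(L)\subseteq S\subseteq L$, if there are any, have infinite intersection.

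In a metric space, different presentations may reveal different points, so we allow many witnesses for each hypothesis. Say that $\Hcal$ \emph{has finite witnesses} at $(\vep_a,\vep_g)$ if each $L\in\Hcal$ can be assigned a family $\mathcal W_L$ of finite subsets with two properties.
\begin{itemize}
\item The range of every $\vep_a$-presentation of $L$ contains a member of $\mathcal W_L$.
\item For every finite $S$, the hypotheses $L$ with $T\subseteq S\subseteq L$ for some $T\in\mathcal W_L$, if there are any, have an intersection with no finite internal $\vep_g$-cover.
\end{itemize}

\begin{corollary}\label{cor:witness}
Having finite witnesses implies generatability in the limit. The converse fails on $\mathbb Z$ and on $\mathbb R$.
\end{corollary}

\begin{proof}
On a sample $S$, the intersection above contains $S$, so it has a point outside $B(S,\vep_g)$. Playing such a point succeeds once a witness of the target has appeared. On $\mathbb Z$ or $\mathbb R$, a set has a finite internal cover exactly when it is bounded, so having finite witnesses does not depend on $\vep_g$. If the class of Example~\ref{eg:Z} had finite witnesses at $(1,1/2)$, it would therefore be $(1,1)$-generatable in the limit.
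\end{proof}

\begin{remark}
The restriction on $\vep_a$ in Theorem~\ref{thm:gen}(a) cannot simply be dropped. On $\mathbb Z$ with $\vep_a<1$, presentations are full enumerations. The theorem of \citet{lhjg26} then supplies finite witnesses for every generatable class, so $\vep_g$ is irrelevant.
\end{remark}

\section{Discussion}

The stability of uniform and non-uniform generation is governed by bounded geometry, a condition that is weaker than doubling and allows exponential volume growth. Generation in the limit is stable only in very sparse spaces, and the real line already exhibits every region of generatability that monotonicity permits.

Three questions remain open. We have not characterized which individual classes are generatable in the limit, and Corollary~\ref{cor:witness} shows that the countable answer does not carry over directly. Theorem~\ref{thm:gen} does not settle a fixed $\vep_a<\delta_g$ in a general space with a ladder, although Theorem~\ref{thm:regions} does so in unbounded connected spaces. Finally, in bounded spaces our necessity results leave out the largest admissible values of $r$, within a factor of five (Remark~\ref{rem:spacious}).

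\appendix

\section{Useful Lemmas for the Constructions}

The first lemma supplies \emph{markers}: well-separated points that guarantee the UUS property and stay away from a given configuration.

\begin{lemma}[Markers]\label{lem:markers}
Let $Z$ be an infinite $5r$-separated set.
\begin{itemize}
\item[(a)] If $L\cap Z$ is infinite, then $\{L\}$ is $r$-UUS. In particular, a class of unbounded sets is $r$-UUS for every $r$.
\item[(b)] If $V_1,V_2,\dots\subseteq\Xcal$ have at most two points each, there are infinite sets $I\subseteq\naturals$ and $Z'\subseteq Z$ with $\rho(z,V_n)>2r$ for all $z\in Z'$ and $n\in I$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) An $r$-presentation of $L$ has a term within $3r/2$ of each point of $L\cap Z$. Terms chosen for different points are more than $2r$ apart, so no ball of radius $r$ contains two of them. The second claim follows because an unbounded set contains an infinite $5r$-separated set for every $r$.

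(b) Split $Z$ into three infinite parts. Any point of $\Xcal$ is within $2r$ of at most one point of $Z$. So for each $n$, some part has no point within $2r$ of $V_n$. One part serves for infinitely many $n$.
\end{proof}

The next lemma isolates the argument behind the finite-union theorem of \citet{lrt24}.

\begin{lemma}[Finitely many candidates]\label{lem:race}
Let $Y_0,\dots,Y_m$ be countably infinite sets. There is a map $\Gamma$ from finite sets to $\bigcup_jY_j$ with the following property. If $S_1\subseteq S_2\subseteq\cdots$ are finite and their union $S$ contains some $Y_j$, then $\Gamma(S_t)\in S\setminus S_t$ for all large $t$.
\end{lemma}

\begin{proof}
Enumerate each $Y_j$ without repetition. Let $i_j(S_t)$ be the position of its first element outside $S_t$, and let $\Gamma(S_t)$ be that element for an index $j$ that maximizes $i_j(S_t)$. If $Y_j\subseteq S$, then $i_j(S_t)\to\infty$. Otherwise $i_j(S_t)$ is bounded. So for large $t$ the maximizer satisfies $Y_j\subseteq S$.
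\end{proof}

Recall the family $\Pcal$ from Section~\ref{sec:limit}. Part (b) below is a diagonal argument of the kind used by \citet{lrt24} and by \citet[Lemma C.2]{lrt26}.

\begin{lemma}[The family $\Pcal$]\label{lem:base}
\leavevmode
\begin{itemize}
\item[(a)] Fix $n_0\ge1$ and $m\ge0$, and let $\Pcal'$ be either $\{P:k(P)\le m\}$ or $\{P:k(P)\ge1\}$. There is a map $\Gamma$ such that, whenever $P\in\Pcal'$ and finite sets $S_t$ increase to $S=P\cap[n_0,\infty)$, we have $\Gamma(S_t)\in S\setminus S_t$ for all large $t$.
\item[(b)] There is no map $\Gamma:\naturals^\star\to\naturals$ such that, for every repetition-free enumeration $(n_t)$ of every $P\in\Pcal$, we have $\Gamma(n_{1:t})\in P\setminus n_{1:t}$ for all large $t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In the first case, apply Lemma~\ref{lem:race} to the sets $E_j\cap[n_0,\infty)$ with $j\le m$. In the second case, $\max S_t\in E_{k(P)}$ for all large $t$. Output the next element of the part $E_j$ that contains $\max S_t$.

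(b) Suppose that $\Gamma$ exists. At stage $k=1,2,\dots$, list the $k$-th element of $E_0$. Then list elements of $E_k$ in increasing order until $\Gamma$ returns an unlisted element of $E_k$. Each stage ends, since otherwise we would enumerate a set of type $k$ whose unlisted elements all lie in $E_k$, and $\Gamma$ would fail on it. The complete list enumerates a set of type $0$. No later stage uses $E_k$, so this set omits the output at the end of every stage, a contradiction.
\end{proof}

Given markers $z_1,z_2,\dots$, we apply part (a) to $S_t=\{n\ge n_0:z_n\in x_{1:t}\}$ and play $z_{\Gamma(S_t)}$. We call the resulting generators the \emph{rule for types at most $m$} and the \emph{rule for nonzero types}. Suppose that $P$ has a type allowed by the rule, that the markers in the target $L$ are exactly the $z_n$ with $n\in P$, and that
\begin{equation}\label{eq:isolated}
\rho(z_n,L\setminus\{z_n\})>\max\{\vep_a,\vep_g\}\qquad\text{for all }n\ge n_0.
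\end{equation}
Then every marker of $L$ with $n\ge n_0$ appears in each $\vep_a$-presentation, and it is novel until it appears. Hence the rule eventually succeeds. We take $n_0=1$ unless stated otherwise.

We use part (b) through the following reduction. We translate an enumeration $(n_t)$ of $P\in\Pcal$ into a presentation of some hypothesis, in finite nonempty blocks, where block $t$ depends only on $n_{1:t}$. We then convert any successful output at the end of block $t$ into an element of $P\setminus n_{1:t}$, using only that output and $n_{1:t}$. When both steps are possible, the class is not generatable in the limit.

\section{Proofs in Section~\ref{sec:char}}\label{app:char}

\subsection{Proofs for Uniform and Non-Uniform Generation}

In the next three lemmas we use the notation of Theorem~\ref{thm:compare}, and $Z$ is an infinite set that is $5r$-separated for both metrics. Every hypothesis we construct contains infinitely many points of $Z$, so the classes are $r$-UUS for both metrics.

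\begin{lemma}[Necessity of (A)]\label{lem:A}
If (A) fails, some class is $(\vep_a,\vep_g)$-uniformly generatable for $\rho$ but not $(\delta_a,\delta_g)$-non-uniformly generatable for $\rho'$.
\end{lemma}

\begin{proof}
Deleting $j$ points lowers a covering number by at most $j$. Since $M=\infty$, we can therefore choose pairwise disjoint sets $F_1,\{z_1\},F_2,\{z_2\},\dots$ recursively, where $z_n\in Z$ and $F_n$ is a finite subset of a $\rho$-ball of radius $\vep_a$ with
\[
N(\delta_a;F_n,\rho')\ge n.
\]
Partition $\{z_n:n\in\naturals\}$ into infinite sets $Z_e$, indexed by the two-element subsets $e$ of $\naturals$. Let $\Hcal$ consist of the sets
\[
L_I=\bigcup_{n\in I}F_n\ \cup\ \bigcup_{e\subseteq I}Z_e,\qquad I\subseteq\naturals\text{ infinite}.
\]

Consider a sample $S\subseteq L_I$ with $N(\vep_a;S,\rho)\ge2$. It is not contained in a single $F_n$. So it meets some $Z_e$, or it meets both $F_m$ and $F_n$ for some $e=\{m,n\}$. In either case the sample identifies a set $Z_e\subseteq L_I$. A $\rho$-ball of radius $\vep_g$ contains at most one point of $Z$, so $Z_e$ has a novel point. Thus $\Hcal$ is uniformly generatable for $\rho$ with threshold $2$.

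Now let $\Gcal$ be any generator, and let $y_n$ be its output on a fixed listing of $F_n$. If $y_n\in F_m$ with $m\ne n$, put $f(n)=m$. If $y_n\in Z_e$, choose $f(n)\in e\setminus\{n\}$. Otherwise put $f(n)=n+1$. Then $f(n)\ne n$, and for every $I$,
\[
y_n\in L_I\setminus F_n\quad\Longrightarrow\quad f(n)\in I.
\]
There is an infinite set $I$ with $f(I)\cap I=\emptyset$. Indeed, if some fiber $f^{-1}(m)$ is infinite, take that fiber, which omits $m$. Otherwise choose $I$ greedily, noting that each chosen $n$ excludes only the finite set $\{f(n)\}\cup f^{-1}(n)$.

For this $I$, the generator fails for $L_I$ on the sample $F_n$ for every $n\in I$. These samples have unbounded $\delta_a$-covering numbers for $\rho'$, so no threshold works for $L_I$.
\end{proof}

\begin{lemma}[Necessity of (G)]\label{lem:G}
If (G) fails, some class is $(\vep_a,\vep_g)$-uniformly generatable for $\rho$ but not $(\delta_a,\delta_g)$-generatable in the limit for $\rho'$.
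\end{lemma}

\begin{proof}
Let $Y=\{x,y_1,y_2,\dots\}\subseteq B'(x,\delta_g)$ be infinite and $\vep_g$-separated for $\rho$. Apply Lemma~\ref{lem:markers}(b) to the sets $\{x,y_n\}$. After passing to a subsequence, we obtain distinct points $z_n\in Z$ at $\rho$-distance more than $2r$ from every point of $Y$. Let
\[
L_P=Y\cup\{z_n:n\in P\},\qquad P\in\Pcal.
\]
For $\rho$, playing an unseen point of $Y$ succeeds at every round.

For $\rho'$, translate an enumeration $(n_t)$ of $P$ into the blocks $(x,y_t,z_{n_t})$. They list all of $L_P$. Since $x$ has been shown, no point of $Y$ is novel at scale $\delta_g$. A successful output after block $t$ is therefore some $z_n$ with $n\in P\setminus n_{1:t}$, and Lemma~\ref{lem:base}(b) applies.
\end{proof}

\begin{lemma}[Sufficiency in Theorem~\ref{thm:compare}]\label{lem:suff}
If (A) and (G) hold, then $\Cd'_{\delta_a,\delta_g}(\Hcal)\le M\,\Cd_{\vep_a,\vep_g}(\Hcal)$ for every class $\Hcal$. This does not require the set $Z$.
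\end{lemma}

\begin{proof}
Let $K=\langle S\rangle_\Hcal$ satisfy $K\subseteq B'(F,\delta_g)$ for some finite $F\subseteq K$. Suppose that $K$ has no finite internal $\vep_g$-cover for $\rho$. Then we can choose points
\[
y_n\in K\setminus B(F\cup\{y_1,\dots,y_{n-1}\},\vep_g),\qquad n\ge1.
\]
Infinitely many of them lie in $B'(x,\delta_g)$ for a single $x\in F$. Together with $x$ they violate (G).

So $K$ has such a cover, and $N(\vep_a;S,\rho)\le\Cd_{\vep_a,\vep_g}(\Hcal)$. Applying (A) to the part of $S$ in each ball of an optimal cover gives $N(\delta_a;S,\rho')\le M\,N(\vep_a;S,\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
If (c) fails, Lemma~\ref{lem:A} or Lemma~\ref{lem:G} gives a class that refutes both (a) and (b). If (c) holds, Lemma~\ref{lem:suff} and Theorem~\ref{thm:lrt} give (a). Applying the lemma to each term of an increasing union gives (b).

For optimality, let $F$ attain the supremum $M$, and split $Z\setminus F$ into infinite sets $Z_1,Z_2$. Take $\Hcal=\{F\cup Z_1,F\cup Z_2\}$. Samples inside $F$ have closure $F$. The closure of any other consistent sample contains some $Z_i$, so it has no finite cover of radius at most $r$ in either metric. Hence $\Cd_{\vep_a,\vep_g}(\Hcal)=1$ and $\Cd'_{\delta_a,\delta_g}(\Hcal)=M$.
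\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
We take $\rho'=\rho$. The sufficiency directions use only Lemma~\ref{lem:suff} and Theorem~\ref{thm:lrt}.

(i) If $\delta_a=\vep_a$, then (A) holds with $M=1$. If balls of radius $r$ are totally bounded, they contain no infinite separated set, so (G) holds for all $\vep_g,\delta_g\in(0,r]$. Conversely, suppose that $B(x,r)$ is not totally bounded. It then contains an infinite $2\delta$-separated set for some $0<\delta<r$. At most one point of this set is within $\delta$ of $x$. Delete that point, if it exists, and add $x$. The result violates (G) for $\vep_g=\delta$ and $\delta_g=r$.

(ii) The stated condition gives (A) and (G) for all parameters in $(0,r]$. Conversely, fix $0<\delta\le r$. Independence of $\vep_a$ gives (A) for $\vep_a=r$ and $\delta_a=\delta/2$. A ball of radius $\delta/2$ contains at most one point of a $\delta$-separated set, so every $\delta$-separated subset of $B(x,r)$ has at most $M$ points. A maximal such subset is a $\delta$-cover. Thus $N(\delta;B(x,r),\rho)\le M$ for all $x$.
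\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
Assume (a), and let $\rho'$ be as in (c). The two metrics have the same topology and the same bounded sets, and
\[
B(x,\psi^{-1}(s))\subseteq B'(x,s)\subseteq B(x,\phi^{-1}(s))\qquad\text{for all }x\in\Xcal,\ s>0.
\]
Hence balls of any fixed radius in either metric are covered by a bounded number of balls of any fixed radius in the other. So (A) and (G) hold in both directions for all parameters, and (c) follows. Clearly (c) implies (b).

Suppose that (a) fails. By the preceding proof, (A) fails for $\rho'=\rho$, $\vep_a=r$ and $\delta_a=s$, for some $0<s<r$. Equivalently, it fails for $\rho'=(r/s)\rho$ and $\vep_a=\delta_a=r$. Apply Lemma~\ref{lem:A} with $\vep_g=\delta_g=r$, taking for $Z$ a $5r$-separated sequence whose distance from a fixed point tends to infinity. The resulting hypotheses are unbounded, so (b) fails.
\end{proof}

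\subsection{Proofs for Generation in the Limit}

Parts (iii) and (iv) use Theorems~\ref{thm:adv} and~\ref{thm:gen}. These are proved independently in Appendix~\ref{app:limit}, and their parts (b) do not use spaciousness.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and (iv)]
(iii) An $(\vep_g,\delta_g)$-ladder with $\delta_g\le r$ contains infinitely many pairs at distance in $(\vep_g,r]$. So the condition is sufficient by Theorem~\ref{thm:gen}(b).

If the condition fails for $\delta$, there are distinct points $q_n$ and points $p_n$ with $\delta<\rho(p_n,q_n)\le r$. Call a pair $m<n$ \emph{close} if $\rho(p_m,q_n)\le\delta/3$. No three indices $l<m<n$ are pairwise close, since that would give
\[
\rho(p_m,q_m)\le\rho(p_m,q_n)+\rho(q_n,p_l)+\rho(p_l,q_m)\le\delta.
\]
By Ramsey's theorem, some infinite set of indices contains no close pair. These indices form a $(\delta/3,r)$-ladder, and Theorem~\ref{thm:gen}(a) applies with $\vep_a=\delta_g=r$.

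(iv) If $D_r=\emptyset$, no distance $\rho(w,A)$ lies in $(0,r]$, and Theorem~\ref{thm:adv}(b) applies. Now let $w\in D_r$. If some $p\ne w$ has $\rho(w,p)\le r$, put $A=\{p\}$. Otherwise put $A=\Xcal\setminus\{w\}$, so that $\rho(w,A)=r$. In both cases $0<\rho(w,A)\le r$, and Theorem~\ref{thm:adv}(a) applies with $\vep_a=\rho(w,A)/2$ and $\delta_a=r$.
\end{proof}

\begin{lemma}[Necessity in Theorem~\ref{thm:main}(v)]
If $\Xcal$ is $r$-spacious and $D_r$ is not totally bounded, then for some $\vep\in(0,r]$ there are two $(r,\vep)$-uniformly generatable $r$-UUS classes whose union is not $(r,\vep)$-generatable in the limit.
\end{lemma}

\begin{proof}
Choose $\vep\le r$ and an infinite $2\vep$-separated set $Y\subseteq D_r$. If $y\in Y$ and $B(y,r+\eta)$ is finite for some $\eta>0$, then the distance from $y$ to $\Xcal\setminus\{y\}$ is attained. In that case choose $u_y\ne y$ with $\rho(y,u_y)\le r$. After passing to an infinite subset of $Y$, we are in one of three cases:
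\begin{itemize}
\item[(1)] $B(y,r+\eta)$ is infinite for all $y\in Y$ and all $\eta>0$;
\item[(2)] every $u_y$ is defined and equals the same point $u$;
\item[(3)] every $u_y$ is defined, and the pairs $\{y,u_y\}$ are disjoint.
\end{itemize}
To reach case (3), note that if $y\mapsto u_y$ is injective, then each pair meets at most two others.

Write $Y=\{y_1,y_2,\dots\}$ and split it into infinite sets $Y_1,Y_2$. Fix an infinite $5r$-separated set $Z$. Let $\Hcal_i$ consist of all $L\supseteq Y_i$ with $L\cap Z$ infinite. Both classes are $r$-UUS. A ball of radius $\vep$ contains at most one point of $Y$, so $Y_i$ always has a novel point. Hence $\Hcal_i$ is uniformly generatable with threshold $1$.

Given a generator, we build a sequence while maintaining a finite set of \emph{forbidden} points, which are never shown. In case (2), begin by showing $u$. At stage $n$, show a new point of $Z$ that is not forbidden. Then, for each $m\le n$, show a point of $B(y_m,r+1/n)$ that is not forbidden, with repetitions allowed. Let $v_n$ be the generator's output at this moment. If $v_n$ has not been shown, forbid it. If we thereby forbid a member of one of the pairs in case (3), show the other member at once.

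These steps are always possible. In case (1) the relevant balls are infinite, and in case (2) they contain $u$. In case (3), as soon as one member of a pair is forbidden the other is shown, so the two are never both forbidden.

Let $S$ be the range of the sequence. The sequence is an $r$-presentation of both $S\cup Y_1\in\Hcal_1$ and $S\cup Y_2\in\Hcal_2$, and these two sets intersect in $S$. Each $v_n$ either had already been shown or lies outside $S$. So at every stage the generator fails for at least one of the two targets, and for one of them it fails infinitely often.
\end{proof}

\begin{lemma}[Sufficiency in Theorem~\ref{thm:main}(v)]
Let $D_r$ be totally bounded and let $\vep_a,\vep_g\in(0,r]$. If $\Hcal_0,\dots,\Hcal_m$ are $r$-UUS and $(\vep_a,\vep_g)$-uniformly generatable, then their union is $(\vep_a,\vep_g)$-generatable in the limit.
\end{lemma}

\begin{proof}
The generator waits for the first round $T$ at which $N(\vep_a;x_{1:T},\rho)$ exceeds every $\Cd_{\vep_a,\vep_g}(\Hcal_j)$. This round exists by Theorem~\ref{thm:lrt} and the UUS property. Consider each $j$ for which some member of $\Hcal_j$ contains $x_{1:T}$. The closure $K_j=\langle x_{1:T}\rangle_{\Hcal_j}$ has no finite internal $\vep_g$-cover, so it contains an infinite $\vep_g$-separated set. Only finitely many points of that set lie in $D_r$. Thus $Y_j=K_j\setminus D_r$ is infinite. It is also countable, being an $r$-separated subset of a separable space.

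If the target belongs to $\Hcal_j$, it contains $Y_j$. Every point of $Y_j$ lies outside $D_r$ and so appears in the presentation. Apply Lemma~\ref{lem:race} to the sets $Y_j$ with $S_t=x_{1:t}$. For large $t$, the output is an unseen point of the target outside $D_r$, and such a point is novel.
\end{proof}

\section{Proofs in Section~\ref{sec:limit}}\label{app:limit}

\subsection{Proof of Theorem~\ref{thm:adv}}

\begin{proof}
(a) Choose $p_n\in A$ with $\rho(w,p_n)\to\rho(w,A)$. After passing to a subsequence, the $p_n$ are all equal or all distinct. By Lemma~\ref{lem:markers}(b) and a further subsequence, there is a $5r$-separated sequence of distinct markers $z_1,z_2,\dots$, each more than $2r$ from $w$ and from every $p_n$. For $P\in\Pcal$ let
\[
L_P=\{z_n,p_n:n\in P\}\cup W_P,\qquad
W_P=\begin{cases}\{w\},&k(P)=0,\\ \emptyset,&k(P)\ge1.\end{cases}
\]
These sets form an $r$-UUS class, and \eqref{eq:isolated} holds for all parameters in $(0,r]$.

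We have $\rho(w,L_P\setminus\{w\})>\vep_a$, so $w$ appears in an $\vep_a$-presentation exactly when $k(P)=0$. Use the rule for nonzero types while $w$ is unseen, and the rule for types at most $0$ afterwards. This generator eventually succeeds for every $\vep_g\le r$.

At scale $\delta_a$, translate an enumeration $(n_t)$ of $P$ into the blocks $(z_{n_t},p_{n_t})$. Only $w$ can be omitted. Since $P$ is infinite, $\inf_{n\in P}\rho(w,p_n)=\rho(w,A)\le\delta_a$, so the blocks form a $\delta_a$-presentation of $L_P$. Consider a successful output after block $t$. If it is $w$, then $P\supseteq E_0$, and we return any unlisted element of $E_0$. Otherwise it is $z_n$, or $p_n$ in the case of distinct $p_n$, for some $n\in P\setminus n_{1:t}$, and we return $n$. Lemma~\ref{lem:base}(b) applies.

(b) Under the hypothesis, $B(A,\vep_a)=B(A,\delta_a)$ for every set $A$. The two parameters therefore define the same presentations.
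\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

\begin{proof}
(a) A subsequence of a ladder is a ladder. We may therefore assume that the $p_n$ are all equal or all distinct. We may also assume that no $p_m$ equals any $q_n$. This is automatic if the $p_n$ are equal. If they are distinct, each pair $\{p_n,q_n\}$ meets at most two others, and we pass to disjoint pairs. By Lemma~\ref{lem:markers}(b) and a further subsequence, there is a $5r$-separated sequence of distinct markers $z_n$, each more than $2r$ from every point of the ladder. Put
\[
L_P=\{z_n,p_n:n\in P\}\cup\{q_n:n\in P,\ n\ge k(P)\},\qquad P\in\Pcal.
\]
These sets form an $r$-UUS class, and \eqref{eq:isolated} holds for all parameters in $(0,r]$. Assign the \emph{index} $n$ to $z_n$, to $q_n$, and to $p_n$ in the case of distinct $p_n$. Every index that occurs in $L_P$ belongs to $P$.

Fix $\vep_a\le r$. While no $q$-point has appeared, the generator plays $q_n$, where $n$ is the largest index seen so far. It plays arbitrarily if there is none. Each observed $p$-point equals $p_m$ for some $m\le n$, so $q_n$ is novel at scale $\vep_g$. All markers of $L_P$ appear, so $n\to\infty$ and eventually $q_n\in L_P$. This handles presentations that contain no $q$-point. If a $q$-point does appear, let $q_m$ be the first. Then $k(P)\le m$, and the generator switches permanently to the rule for types at most $m$. Thus the class is $(\vep_a,\vep_g)$-generatable in the limit.

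Now let $\vep_a\ge\delta_g$, and translate an enumeration $(n_t)$ of $P$ into the blocks $(z_{n_t},p_{n_t})$. Since $\rho(p_n,q_n)\le\delta_g\le\vep_a$, they form an $\vep_a$-presentation of $L_P$. After block $t$, none of $z_n,p_n,q_n$ with $n\in n_{1:t}$ is novel at scale $\delta_g$. A successful output therefore has an index in $P\setminus n_{1:t}$, and Lemma~\ref{lem:base}(b) applies.

(b) For a sequence $\mathbf x=(x_i)_{i\ge1}$, let
\[
K(\mathbf x)=\{y\in\Xcal:\vep_g<\rho(y,x_{1:t})\le\delta_g\text{ for some }t\}.
\]
We claim that this set is finite. Otherwise, take distinct points $q_n\in K(\mathbf x)$ with corresponding times $t_n$, and pass to a subsequence on which $t_n$ is non-decreasing. Let $p_n$ be a point of $x_{1:t_n}$ nearest to $q_n$. Then $\rho(p_n,q_n)\le\delta_g$. For $m\le n$ we have $p_m\in x_{1:t_n}$, so $\rho(p_m,q_n)>\vep_g$. This is a ladder, a contradiction.

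Let $\Gcal$ generate $\Hcal$ in the limit at $(\vep_a,\vep_g)$. Define $\Gcal'$ on input $x_{1:t}$ as follows. Start with the empty word $\sigma$, and repeat the next two steps at most $t$ times.
\begin{itemize}
\item Compute $y=\Gcal(\sigma x_{1:t})$, with $\sigma$ placed \emph{before} the observations.
\item If $\rho(y,x_{1:t})>\delta_g$, return $y$. Otherwise append $y$ to $\sigma$.
\end{itemize}
If nothing is returned, $\Gcal'$ plays arbitrarily.

Fix $L\in\Hcal$ and an $\vep_a$-presentation $\mathbf x$ of $L$, and put $K=K(\mathbf x)\cap L$. There are finitely many repetition-free words $\sigma$ over $K$, and for each of them $\sigma\mathbf x$ is an $\vep_a$-presentation of $L$. Hence there is $T>|K|$ such that
\[
\Gcal(\sigma x_{1:t})\in L\setminus B(\sigma x_{1:t},\vep_g)
\]
for all these words and all $t\ge T$.

Let $t\ge T$, and suppose that the current word $\sigma$ is a repetition-free word over $K$. Then $y$ belongs to $L$, does not occur in $\sigma$, and satisfies $\rho(y,x_{1:t})>\vep_g$. If $y$ is not returned, then $y\in K$, so the new word is again repetition-free over $K$. The loop therefore returns within $|K|+1\le t$ iterations, and its output lies in $L\setminus B(x_{1:t},\delta_g)$. So $\Hcal$ is generatable in the limit at $(\vep_a,\delta_g)$. The reverse implication is monotonicity.
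\end{proof}

\subsection{Proof of Theorem~\ref{thm:regions}}

Since $\Xcal$ is connected and unbounded, the function $\rho(x,\cdot)$ takes every value in $[0,\infty)$, for every $x$. Fix $o\in\Xcal$ and write $|x|=\rho(o,x)$. Also fix an injection $\tau:(0,\infty)^2\to(0,1)$.

For $\theta=(\alpha,\gamma)\in(0,\infty)^2$, choose $j\in\naturals$ with $4^j>\alpha+2\gamma+1$, and put $R_n=4^{j+n}$ for $n\ge1$. Choose points $w$, $z_n$, $p_n$, $q_n$ and $u_{n,m}$, for $m>n\ge1$, such that
\[
|w|=\alpha,\qquad |z_n|=R_n+\tau(\theta),\qquad |p_n|=2R_n,
\]
\[
\rho(p_n,q_n)=\gamma,\qquad \rho(q_n,u_{n,m})=\frac{\min\{\alpha,\gamma\}}{m}.
\]
Together with $o$, these points form the \emph{configuration} of $\theta$. The points $z_n,p_n,q_n,u_{n,m}$ have \emph{level} $n$. We have
\begin{equation}\label{eq:shells}
|w|<\tfrac14R_1,\qquad R_n<|z_n|<\tfrac54R_n,\qquad \tfrac74R_n<|p_n|,|q_n|,|u_{n,m}|<\tfrac94R_n.
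\end{equation}
These bounds and the prescribed distances from $q_n$ show that the points of the configuration are distinct. Since $R_{n+1}=4R_n$, the bounds also give three facts about distances within the configuration:
\begin{itemize}
\item[(S1)] $z_n$ is more than $R_n/4$ from every other point;
\item[(S2)] $q_n$ is more than $R_n/4$ from every other point, except for $p_n$ and the points $u_{n,m}$;
\item[(S3)] $w$ is at least $\alpha$ from every other point.
\end{itemize}
Let $\Hcal_\theta$ consist of the unbounded sets
\[
L_{P,f}=\{o\}\cup W_P\cup\{z_n,p_n,u_{n,f(n)}:n\in P\}\cup\{q_n:n\in P,\ n\ge k(P)\}.
\]
Here $P$ ranges over $\Pcal$, and $f$ ranges over the maps $P\to P$ with $f(n)>n$ for all $n\in P$. As before, $W_P=\{w\}$ if $k(P)=0$ and $W_P=\emptyset$ otherwise.

\begin{lemma}\label{lem:quadrant}
The class $\Hcal_\theta$ is $(\vep_a,\vep_g)$-generatable in the limit if and only if $\vep_a<\alpha$ or $\vep_g<\gamma$.
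\end{lemma}

\begin{proof}
Choose $n_0$ with $R_{n_0}/4>\max\{\vep_a,\vep_g\}$. By (S1), condition \eqref{eq:isolated} holds for this $n_0$.

\paragraph{Case 1: $\vep_a<\alpha$.}
By (S3), the point $w$ appears in the presentation exactly when $k(P)=0$. Use the rule for nonzero types while $w$ is unseen, and the rule for types at most $0$ afterwards.

\paragraph{Case 2: $\vep_g<\gamma$.}
If a $q$-point appears, let $q_m$ be the first. Then $k(P)\le m$, and the generator switches permanently to the rule for types at most $m$. Until then, let $n$ be the largest level seen, and play arbitrarily if there is none. If some $u_{n,m}$ has been seen, play $z_m$. Otherwise play $q_n$.

It remains to check presentations in which no $q$-point appears. There $n\in P$ and $n\to\infty$, so eventually $n\ge\max\{n_0,k(P)\}$. Suppose that $u_{n,m}$ has been seen. Then $m=f(n)\in P$ and $m>n$, so $z_m$ is an unseen point of the target, and it is novel by (S1). Suppose instead that no $u_{n,m}$ has been seen. Then $q_n$ belongs to the target, and it is novel by (S2) and the inequality $\rho(p_n,q_n)=\gamma>\vep_g$.

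\paragraph{Case 3: $\vep_a\ge\alpha$ and $\vep_g\ge\gamma$.}
Given a repetition-free enumeration $(n_t)$ of $P\in\Pcal$, we construct $f$ and a presentation together. Put $m_t=\max n_{1:t}$. Block $t$ begins with $o,z_{n_t},p_{n_t}$. Then, for each $n\in n_{1:t}$ such that $n<m_t$ and $f(n)$ is still undefined, set $f(n)=m_t$ and append $u_{n,m_t}$.

Since $P$ is infinite, this defines $f$ on all of $P$. The sequence lies in $L_{P,f}$ and omits only $w$ and the $q$-points. Since $\rho(w,o)=\alpha$ and $\rho(q_n,u_{n,f(n)})\le\alpha$, it is an $\vep_a$-presentation of $L_{P,f}$.

Consider a successful output at the end of block $t$. It is not $o$, so there are three possibilities.
\begin{itemize}
\item It is $w$. Then $P\supseteq E_0$, and we return any unlisted element of $E_0$.
\item It has a level $n\notin n_{1:t}$. Then $n\in P$, and we return $n$.
\item It has a level $n\in n_{1:t}$. It is not $z_n$ or $p_n$, which have been shown. It is not $q_n$, because $\rho(p_n,q_n)=\gamma\le\vep_g$. So it is $u_{n,m}$ with $m=f(n)$. This point has not been shown, so $f(n)$ was still undefined at the end of block $t$, which forces $n=m_t$. Hence $m\in P$ and $m>m_t$, and we return $m$.
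\end{itemize}
In each case we obtain an element of $P\setminus n_{1:t}$, and Lemma~\ref{lem:base}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regions}]
Necessity is monotonicity. For sufficiency, let $\Lambda$ be downward closed. If $\Lambda=(0,\infty)^2$, take $\Hcal=\{\Xcal\}$. Otherwise put
\[
\Hcal=\bigcup_{\theta\notin\Lambda}\Hcal_\theta.
\]
If $\theta=(\vep_a,\vep_g)\notin\Lambda$, then the subclass $\Hcal_\theta$ is not generatable in the limit at $\theta$, by Lemma~\ref{lem:quadrant}. So neither is $\Hcal$.

Now let $(\vep_a,\vep_g)\in\Lambda$. Since $\Lambda$ is downward closed, every $\theta=(\alpha,\gamma)\notin\Lambda$ satisfies $\vep_a<\alpha$ or $\vep_g<\gamma$. Lemma~\ref{lem:quadrant} then gives a generator $\Gcal_\theta$ for $\Hcal_\theta$ at $(\vep_a,\vep_g)$.

We combine these generators as follows. Among the observations $x$ with $|x|\in\bigcup_{i\ge1}(4^i,4^i+1)$, take one with $|x|$ largest. If the fractional part of $|x|$ equals $\tau(\theta)$ for some $\theta\notin\Lambda$, apply $\Gcal_\theta$ to the entire history. In all other situations, play arbitrarily.

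Suppose that the target belongs to $\Hcal_\theta$. By \eqref{eq:shells}, the only observations that can be selected are markers and possibly $w$, and $|w|<|z_n|$ for all $n$. By (S1), some marker appears. From that round on, the combined generator agrees with $\Gcal_\theta$, so it eventually succeeds. Hence $\Lambda(\Hcal)=\Lambda$.
\end{proof}

\end{document}
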